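# Drift estimation under unobserved multiplicative stochastic volatility: exact conditions for strong consistency from discrete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter $\theta$ of the equation
$$dX_t=\theta a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t$$
is known to admit a strongly consistent estimator when $X$ and $Y$ are recorded continuously. We estimate it from discrete observations of $X$ alone, with no ergodicity assumption. Given bounds on the volatility accumulated between observations, we find necessary and sufficient conditions for consistent estimation in three classes: equations with Lipschitz drift, linear equations with arbitrary adapted volatility, and linear equations with independent volatility. For unit time step, the critical growth of the squared volatility is $2\log t$ in the second class and $8\log t$ in the third.

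## 1 Introduction

This paper deals with the estimation of $\theta$ in the stochastic differential equation
$$dX_t=\theta a(t,X_t)\,dt+\sigma_1(t,X_t)\sigma_2(t,Y_t)\,dW_t,\qquad X_0=x_0,\tag{1}$$
where $Y$ is an adapted process. Put $g_t=a(t,X_t)/(\sigma_1(t,X_t)\sigma_2(t,Y_t))$. Bel Hadj Khlifa, Mishura, Ralchenko and Zili [3, Thm. 5] proved that the maximum likelihood estimator is strongly consistent if the diffusion coefficient does not vanish and, almost surely,
$$\int_0^tg_s^2\,ds<\infty\ \text{ for all }t,\qquad \int_0^\infty g_s^2\,ds=\infty.\tag{2}$$
For the linear equation with a diffusion $Y$, possibly correlated with $W$, they derived (2) from conditions on the coefficients [3, Thm. 6]. These results need no ergodicity, but the estimator uses the function $\sigma_2$ and the whole paths of $X$ and $Y$.

Diffusion coefficients that do not factorize were treated in [4], and a time-dependent multiplier in [14]. For equations without $Y$, Mishura [12] studied a discretized estimator whose step tends to zero. The standard methods for discrete data with hidden volatility [8, 15] rely on stationarity and ergodicity. Independent, identically distributed normal variance–mean mixtures were studied in [5, 10].

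Here only the values $X_{t_0},X_{t_1},\dots$ are used. For the linear equation, the hypotheses of [3, Thm. 6] remain sufficient if the grid is suitably chosen (Theorem 2). This follows by approximation, and the main problem is to decide whether a *given* grid suffices. Let $\Delta_n=t_n-t_{n-1}$, and suppose all we know about the size of the volatility is that $\int_{t_{n-1}}^{t_n}g_t^{-2}dt\le v_n$ for large $n$. We prove that the following conditions are necessary and sufficient. The function $\Lambda$ is the Cramér transform of a lognormal law, defined in Section 3.2.

| Class of equations | Condition | Case $\Delta_n=1$, $v_n\sim c\log n$ |
|---|---|---|
| Lipschitz drift (Theorem 1) | $\sum_{n:\,v_n\le\eta}\Delta_n^2/v_n=\infty$ for all $\eta>0$ | never holds |
| Linear, any adapted volatility (Theorem 3) | $\sum_n\Lambda(v_n,\delta\Delta_n)=\infty$ for all $\delta\in(0,1)$ | $c<2$ |
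| Linear, independent volatility (Theorem 4) | $\sum_n\Delta_n^2v_n^{-1}(1+v_n)^{-3/2}e^{-v_n/8}=\infty$ | $c<8$ |

For comparison, $\sum\Delta_n^2/v_n=\infty$ implies the divergence in (2) by the Cauchy–Schwarz inequality, so continuous observation tolerates even $v_n=n$. The estimators in Theorems 1, 3 and 4 are explicit and involve neither $\sigma_2$ nor the law of $Y$. For independent volatility we also give one that does not use the bounds (Theorem 5).

Necessity refers to the class. When a condition fails, we construct one fully specified model in the class that has no consistent estimator. Its process $Y$ is not a one-dimensional diffusion, and other models in the class may remain estimable. We know of no earlier criteria of this kind.

Several tools are borrowed. The comparison inequality in Theorem 3 goes back to Hajek [9] and Mykland [13]. The unfavourable volatilities in Theorems 1 and 3 use the embedding method of Bass [2], developed further in [1, 7], and Theorem 3 also uses the one-dimensional case of Caffarelli's contraction theorem [6]. The symmetry behind Theorems 4 and 5 was used by Belomestny and Panov [5] to estimate a different parameter.

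Section 2 treats the general equation and Section 3 the linear one. Examples are given in Section 4, and the auxiliary results in Section 5.

## 2 Drift parameter estimation by discrete observations

### 2.1 Observation scheme

We work on a filtered probability space satisfying the usual conditions, with a Wiener process $W$ and a progressively measurable process $Y$. Let $X$ solve (1) on $[0,\infty)$ with a nonvanishing diffusion coefficient. The grid $0=t_0<t_1<\cdots\to\infty$ is nonrandom, and $\Delta_n\le1$. Put
$$V_n=\int_{t_{n-1}}^{t_n}g_t^{-2}\,dt,$$
with the convention that $V_n=\infty$ if $a(t_{n-1},X_{t_{n-1}})=0$.

A *bound* is a sequence $v_n\in(0,\infty]$, with $v_n$ computed from the data available at time $t_{n-1}$, such that
$$V_n\le v_n\quad\text{for all large }n,\quad\text{a.s.}\tag{3}$$
Terms with $v_n=\infty$ are omitted from all sums. By (3), the stopping time
$$\tau_k=t_k\wedge\inf\Big\{t\ge t_{k-1}:\int_{t_{k-1}}^tg_s^{-2}ds>v_k\Big\}$$
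equals $t_k$ for all large $k$.

We write $\mathbb E_{k-1}$ for expectation given $\mathcal F_{t_{k-1}}$, $\Phi$ for the standard normal distribution function, and $\mathrm{KL}$ for relative entropy. Positive constants $c,C$ may depend on $\theta$ and on the trial value $u$, but not on $k$ or $n$. For weights $b_k\ge 0$ we put $B_n=b_1+\dots+b_n$ and $B_0=0$.

With an estimating function $H_n(u)$, continuous in $u$, we associate the estimator
$$\hat\theta_n=\Phi^{-1}\Big(\int_{\mathbb R}\mathbf 1\{H_n(u)>0\}\,d\Phi(u)\Big).\tag{4}$$
If $H_n$ is strictly decreasing and has a zero, then $\hat\theta_n$ is that zero. By Fubini's theorem and dominated convergence, $\hat\theta_n\to\theta$ a.s. provided that, for each fixed $u\ne\theta$,
$$(\theta-u)H_n(u)>0\quad\text{for all large }n,\quad\text{a.s.}\tag{5}$$

Given $a$, $\sigma_1$, the grid and finite nonrandom $v_n$, we say that *consistent estimation fails* if there is a positive adapted process $Y$ such that, with $\sigma_2(t,y)=y$:

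- the paths of $Y$ and $1/Y$ are locally bounded;
- $V_n\le v_n$ for all $n$ and $\theta$;
- no sequence of functions of $(X_{t_0},\dots,X_{t_n})$ converges to $\theta$ in probability for every $\theta$.

The last statement includes estimators that use the joint law of $Y$ and $W$.

### 2.2 General results

Assume that for some $L$, all $x,y$, and $|t-s|\le1$,
$$|a(t,x)-a(t,y)|\le L|x-y|,\qquad|a(t,x)-a(s,x)|\le L|t-s|\,|a(s,x)|.\tag{6}$$
Put $a_k=a(t_{k-1},X_{t_{k-1}})$. Let $\phi_k^u$ solve $\dot\phi=u\,a(t,\phi)$ with $\phi(t_{k-1})=X_{t_{k-1}}$, and define
$$b_k=\frac{\Delta_k^2}{v_k}\mathbf 1\Big\{v_k\le\frac1{1+B_{k-1}},\ a_k\ne0\Big\},\qquad H_n(u)=\sum_{k\le n,\ b_k>0}\frac{b_k}{\Delta_k}\,\frac{X_{t_k}-\phi_k^u(t_k)}{a_k}.$$

**Theorem 1.** *(i) Let (6) hold, and let $(v_n)$ be a bound such that, almost surely,*
$$\sum_{n:\,v_n\le\eta}\frac{\Delta_n^2}{v_n}=\infty\quad\text{for every }\eta>0.\tag{7}$$
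*Then the estimator (4) is strongly consistent.*

*(ii) If finite nonrandom $v_n$ violate (7), then consistent estimation fails for $a(t,x)=3+\sin x+\cos2x$ and $\sigma_1=1$.*

*Proof.* (i) If $B_\infty<\infty$, then $b_k=\Delta_k^2/v_k$ for all large $k$ with $v_k\le1/(1+B_\infty)$, which contradicts (7). Hence $B_n\to\infty$, and $v_k\to0$ along the indices with $b_k>0$. Only these indices are considered below.

By (6), the function $h(t)=a(t,\phi_k^u(t))$ satisfies $|h'|\le L(1+|u|)|h|$ a.e. So $c\le h/a_k\le C$ on $[t_{k-1},t_k]$. The difference $d=\phi_k^\theta-\phi_k^u$ starts from zero and solves $d'=\theta\ell d+(\theta-u)h$ for some function $\ell$ with $|\ell|\le L$. Solving this equation gives $d(t_k)/((\theta-u)a_k)\ge c\Delta_k$. Therefore
$$\frac{H_n(u)-H_n(\theta)}{\theta-u}\ge cB_n,$$
and (5) will follow from $H_n(\theta)=o(B_n)$.

On $[t_{k-1},t_k]$ put
$$D_k(t)=\frac{X_t-\phi_k^\theta(t)}{a_k},\qquad N_k(t)=\frac1{a_k}\int_{t_{k-1}}^{t\wedge\tau_k}\sigma_1\sigma_2\,dW,\qquad N_k^*=\sup_t|N_k(t)|.$$
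For $t\le\tau_k$ we have $|D_k(t)-N_k(t)|\le L|\theta|\int_{t_{k-1}}^t|D_k|\,ds$. Gronwall's lemma gives, for such $t$,
$$|D_k(t)|\le C\sup_{s\le t}|N_k(s)|,\qquad|D_k(t)-N_k(t)|\le C\Delta_kN_k^*.$$
Since $|a(t,X_t)/a_k|\le C+L|D_k(t)|$, it follows that
$$\langle N_k\rangle_t=\int_{t_{k-1}}^{t\wedge\tau_k}\frac{a^2(s,X_s)}{a_k^2}\,g_s^{-2}ds\le Cv_k\Big(1+\sup_{s\le t}N_k^2(s)\Big).$$
By localization and Doob's inequality, $\mathbb E_{k-1}(N_k^*)^2\le Cv_k$ whenever $v_k$ is below a fixed constant. Discarding the finitely many other indices, we get
$$|H_n(\theta)|\le O(1)+\Big|\sum_{k\le n}\frac{b_k}{\Delta_k}N_k(t_k)\Big|+C\sum_{k\le n}b_kN_k^*.$$
In both sums the $k$th term has conditional second moment at most $Cb_k$. Its conditional mean is zero in the first sum and at most $Cb_k\sqrt{v_k}=o(b_k)$ in the second. Proposition 1 gives $H_n(\theta)=o(B_n)$.

(ii) Choose $\eta>0$ with $\sum_{v_n\le2\eta}\Delta_n^2/v_n<\infty$. On the intervals with $v_n>2\eta$ we will compensate a change of $\theta$ exactly by changing the timing of the noise. Note that $1\le a\le5$ and $|a'|\le3$. Put
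$$\bar a(s,y)=\mathbb Ea(y+W_s)=3+e^{-s/2}\sin y+e^{-2s}\cos2y,$$
$$\chi_{\kappa,y}(r)=\eta r+\kappa r(1-r)\,\partial_s\bar a(\eta r,y),\qquad m(\kappa,y)=\int_0^1\bar a(\chi_{\kappa,y}(r),y)\,dr.$$
The functions $\sin y$ and $\cos2y$ have no common zero. So
$$\partial_\kappa m(0,y)=\int_0^1r(1-r)\big(\partial_s\bar a(\eta r,y)\big)^2dr$$
is positive, and by periodicity it is bounded away from zero. Also, $\partial_\kappa^2m$ is bounded for small $\kappa$. Hence there are $\kappa_0,\gamma\in(0,1)$ such that, for all $y$,
$$\chi_{\kappa,y}'\ge\eta/2\ \text{ on }[0,1]\text{ for }0\le\kappa\le\kappa_0,\qquad m(\kappa_0,y)\ge(1+2\gamma)\,m(0,y).\tag{8}$$

Let $0<\theta\le1/12$, $\Delta\le1$ and $\chi=\chi_{\kappa,y}$. Consider the equation
$$U(r,z)=z-\theta\Delta\int_r^1\mathbb E\,a\big(U(q,z+W_{\chi(q)-\chi(r)})\big)\,dq.$$
Its right-hand side is a contraction in the uniform distance, with constant $3\theta\Delta\le1/4$. The solution depends continuously on $(\kappa,y)$, and it is smooth because all derivatives of $a$ are bounded. It satisfies
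$$U_r+\tfrac12\chi'U_{zz}=\theta\Delta\,a(U),\qquad U(1,z)=z,\qquad|U-z|\le5\theta,\qquad|U_z-1|\le\tfrac13.$$
Writing $F(\theta,\kappa,y)=U(0,y)$, we obtain
$$|F(\theta,\kappa,y)-y+\theta\Delta\,m(\kappa,y)|\le15\theta^2\Delta.$$

Let $\theta_0=(1+\gamma)\theta_1$. By (8), the numbers $\theta_1m(0,y)$, $\theta_0m(0,y)$, $\theta_1m(\kappa_0,y)$ increase with gaps of at least $\gamma\theta_1$. We can thus fix $\theta_1>0$ so small that, for all $y$ and $\Delta$,
$$F(\theta_1,\kappa_0,y)<F(\theta_0,0,y)<F(\theta_1,0,y).$$
Let $\kappa(y)$ be the smallest root in $[0,\kappa_0]$ of $F(\theta_1,\kappa,y)=F(\theta_0,0,y)$. It is a Borel function of $y$. The map $F(\theta_0,0,\cdot)$ is a homeomorphism of $\mathbb R$, since $\chi_{0,y}$ does not depend on $y$ and $U_z\ge2/3$.

We now construct solutions $X^i$ with parameters $\theta_i$ and volatilities $Y^i$, $i=0,1$, one interval at a time. Let $X^i_{t_{n-1}}=x$, $\Delta=\Delta_n$ and $r_t=(t-t_{n-1})/\Delta$.

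If $v_n>2\eta$, find $y$ from $F(\theta_0,0,y)=x$. Take $\chi$ and $U$ corresponding to $(\theta_0,0,y)$ if $i=0$, and to $(\theta_1,\kappa(y),y)$ if $i=1$. Set
$$Z_t=y+\int_{t_{n-1}}^t\sqrt{\chi'(r_s)/\Delta}\,dW_s,\qquad X_t^i=U(r_t,Z_t),\qquad Y_t^i=U_z(r_t,Z_t)\sqrt{\chi'(r_t)/\Delta}.$$
This process starts from $x$, and $dX^i=\theta_ia(X^i)\,dt+Y^idW$ by Itô's formula. Moreover, $\int_{t_{n-1}}^{t_n}(Y^i_t)^2dt\le16\eta/9\le v_n$. For both values of $i$, the endpoint has the law $N(y,\eta)$.

If $v_n\le2\eta$, put $Y^i=\sqrt{v_n/\Delta_n}$. By Girsanov's theorem, the relative entropy between the two transition laws is at most $C\Delta_n^2/v_n$.

These entropies are summable, and $a\ge1$ ensures $V_n\le v_n$ for every $\theta$. Lemma 1 completes the proof. ∎

*Remark 1.* On fine grids, (7) reduces to the condition of [3]. Suppose that $Y$ is sampled together with $X$ and the coefficients are known. Suppose also that, almost surely, $V_n\to0$ and $\frac12\le g_t^2/g_{t_{n-1}}^2\le2$ on $[t_{n-1},t_n]$ for large $n$. Then $v_n=2\Delta_n/g_{t_{n-1}}^2$ is a bound, and (7) is equivalent to $\int^\infty g_t^2dt=\infty$.

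## 3 Linear equation with stochastic volatility

We turn to the equation
$$dX_t=\theta X_t\,dt+X_t\sigma_t\,dW_t,\qquad x_0\ne0,\tag{9}$$
where $\sigma_t=\sigma_2(t,Y_t)$ is locally square integrable and does not depend on $\theta$. Now $g=1/\sigma$ and $V_n=\int_{t_{n-1}}^{t_n}\sigma_t^2dt$. Put $R_n=X_{t_n}/X_{t_{n-1}}$.

### 3.1 Strong consistency in terms of the continuous-time conditions

**Theorem 2.** *Let (2) hold for equation (9), as it does under the hypotheses of [3, Thm. 6]. Then there are a nonrandom grid and an estimator based on $(X_{t_n})$ alone that is strongly consistent for every $\theta$. Both depend only on the law of $(\sigma,W)$.*

*Proof.* By the martingale law of large numbers, we can split $[0,\infty)$ into consecutive nonrandom intervals $J_m$, of length at least 1, such that
$$E_m(w)=\frac{\int_{J_m}w\sigma\,dW}{\int_{J_m}w\,dt}$$
satisfies $\mathbb P(|E_m(\sigma^{-2})|>1/m)<2^{-m}$.

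Let $A$ be the primitive of $\sigma^2$ on $J_m$ that starts from zero. The process $\sigma^{-2}$ coincides a.e. with a process predictable for the filtration of $A$. So there are positive step processes $w^j$, adapted to that filtration, with $\int_{J_m}(w^j-\sigma^{-2})^2dA\to0$ in probability. By the Cauchy–Schwarz inequality, $\int_{J_m}|w^j-\sigma^{-2}|\,dt\to0$ as well. Hence some $w=w^j$ satisfies $\mathbb P(|E_m(w)|>2/m)<2^{-m}$.

Let $S_m$ be the slope of the chord of $\log|X|$ over $J_m$, and let $\xi$ be $\log|X|$ minus this chord. The process $\xi$ does not depend on $\theta$, its quadratic variation is $A$, and
$$\theta+E_m(w)=S_m+\frac{\int_{J_m}w\,(d\xi+\frac12dA)}{\int_{J_m}w\,dt}.$$
The last fraction is a.s. a measurable function of the continuous path $\xi$. Outside an event of probability $2^{-m}$, it is therefore within $1/m$ of a Borel function $G_m$ of finitely many values of $\xi$.

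Form the grid from these time points, the endpoints of all $J_m$, and the integers. Estimate $\theta$ by $S_m+G_m$, where $J_m$ is the last completed interval. The Borel–Cantelli lemma gives strong consistency. ∎

### 3.2 Strong consistency in terms of the Cramér transform

From now on the grid is prescribed. Let $M_v=\exp(W_v-v/2)$. For $\lambda\ge0$ and $0<\varepsilon<1$, put
$$\Psi(v,\lambda)=\log\mathbb Ee^{\lambda(1-M_v)},\qquad\Lambda(v,\varepsilon)=\sup_{\lambda\ge0}\big(\lambda\varepsilon-\Psi(v,\lambda)\big).$$
Define recursively
$$\delta_k=\frac1{2+B_{k-1}},\qquad b_k=\delta_k\min\{1,\Lambda(v_k,\delta_k\Delta_k)\},$$
and let
$$H_n(u)=\sum_{k\le n}\Big(1-\exp\Big\{\frac{b_k}{\Delta_k}\big(e^{u\Delta_k}-R_k\big)\Big\}\Big).$$

**Theorem 3.** *Let the dependence between $\sigma$ and $W$ in (9) be arbitrary.*

*(i) Let $(v_n)$ be a bound such that, almost surely,*
$$\sum_n\Lambda(v_n,\delta\Delta_n)=\infty\quad\text{for every }\delta\in(0,1).\tag{10}$$
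*Then the estimator (4) is strongly consistent.*

*(ii) If finite nonrandom $v_n$ violate (10), then consistent estimation fails for (9).*

*Proof.* (i) If $B_\infty<\infty$, then $\delta_k\ge\delta:=1/(2+B_\infty)$. Hence $b_k\ge\delta\min\{1,\Lambda(v_k,\delta\Delta_k)\}$, which contradicts (10). Thus $B_n\to\infty$ and $b_k\le\delta_k\to0$.

On $[t_{k-1},t_k]$ let
$$A_t=\int_{t_{k-1}}^{t\wedge\tau_k}\sigma_s^2\,ds\le v_k,\qquad\mathcal E_k(t)=\exp\Big\{\int_{t_{k-1}}^{t\wedge\tau_k}\sigma\,dW-\frac{A_t}2\Big\},\qquad\mathcal E_k=\mathcal E_k(t_k).$$
For every $\mathcal F_{t_{k-1}}$-measurable $\lambda\ge0$,
$$1\le\mathbb E_{k-1}e^{\lambda(1-\mathcal E_k)}\le e^{\Psi(v_k,\lambda)}.\tag{11}$$
The left inequality is Jensen's. For the right one, the function $G(s,x)=\mathbb Ee^{-\lambda xM_s}$ (with $\lambda$ frozen) solves $G_s=\frac12x^2G_{xx}$. So $G(v_k-A_t,\mathcal E_k(t))$ is a bounded martingale, and it remains to use $G(s,x)\ge e^{-\lambda x}$.

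For large $k$ we have $R_k=e^{\theta\Delta_k}\mathcal E_k$. The $k$th term of $H_n(u)$ then equals $1-e^{-\beta_k}\zeta_k$, where
$$\beta_k=\frac{b_k}{\Delta_k}\big(e^{\theta\Delta_k}-e^{u\Delta_k}\big),\qquad\zeta_k=e^{\lambda_k(1-\mathcal E_k)},\qquad\lambda_k=\frac{b_k}{\Delta_k}e^{\theta\Delta_k}.$$
Here $cb_k\le\beta_k/(\theta-u)\le Cb_k$. Once $2e^{|\theta|}\delta_k^2\le1$, we have $2\lambda_k\le\Lambda(v_k,\delta_k\Delta_k)/(\delta_k\Delta_k)$. By (11) and Lemma 3(a),
$$1\le\mathbb E_{k-1}\zeta_k^j\le e^{j\lambda_k\delta_k\Delta_k}=1+o(b_k),\qquad j=1,2.$$
So $1-e^{-\beta_k}\zeta_k$ has conditional mean $\beta_k+o(b_k)$ and conditional variance $o(b_k)$. Proposition 1 gives $H_n(u)=\sum_{k\le n}\beta_k+o(B_n)$, and (5) follows.

(ii) Let the series (10) converge for some $\delta$. Put $\varepsilon_n=1-e^{-\delta\Delta_n}\le\delta\Delta_n$.

For $\theta_0=0$ take $Y^0=\sqrt{v_n/\Delta_n}$ on the $n$th interval. Then the $R_n$ are independent, and $R_n$ has the law $\nu_n$ of $M_{v_n}$.

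By Lemma 3(a), $\nu_n$ has an exponential tilt $\mu_n$ with mean $1-\varepsilon_n=e^{-\delta\Delta_n}$ and
$$\mathrm{KL}(\mu_n|\nu_n)=\Lambda(v_n,\varepsilon_n)\le\Lambda(v_n,\delta\Delta_n).$$
For $\theta_1=-\delta$, take as $Y^1$ on the $n$th interval the process that Lemma 2 provides for $\mu_n$. Then $V_n\le v_n$, and the $R_n$ are independent with laws $\mu_n$. Lemma 1 applies. ∎

**Corollary 1.** *If $\sup_nv_n<\infty$, then (10) is equivalent to $\sum\Delta_n^2/v_n=\infty$. If the grid is equidistant, then (10) is equivalent to*
$$\sum_n\exp\big\{-v_n/2-z\sqrt{v_n}\big\}=\infty\quad\text{for every }z>0.$$
*For $v_n\sim c\log n$, the last condition holds if $c<2$ and fails if $c>2$. It also fails for $v_n=2\log(n+1)$.*

*Proof.* The first claim follows from Lemma 3(b). In the second, both conditions hold if $\liminf v_n<\infty$. If $v_n\to\infty$, apply Lemma 3(c) and note that $\Phi^{-1}(1-\varepsilon)\to\infty$ as $\varepsilon\to0$. ∎

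At the critical constants in the table of Section 1, lower-order terms of $v_n$ decide. The entries are exact for $v_n=c\log(n+1)$.

### 3.3 Strong consistency for independent volatility

Put
$$f(v)=(1+v)^{-3/2}e^{-v/8},\qquad\psi(x)=\frac{x}{1+e^{-x}}.$$
For nonrandom $\ell_k\ge1$, let
$$H_n(u)=\sum_{k\le n}\frac{\Delta_k}{\ell_k}\,\psi(\log R_k-u\Delta_k).\tag{12}$$

**Theorem 4.** *(i) Let $\sigma$ be independent of $W$, and let $(v_n)$ be a nonrandom bound such that*
$$\sum_n\frac{\Delta_n^2f(v_n)}{v_n}=\infty.\tag{13}$$
*Then there is a strongly consistent estimator that uses only the sample, the grid and $(v_n)$.*

*(ii) If finite nonrandom $v_n$ violate (13), then consistent estimation fails for (9) with a process $Y$ independent of $W$.*

*Proof.* (i) If the terms with $v_n\le1$ have an infinite sum, then (10) holds by Lemma 3(b), and Theorem 3 applies. Otherwise the terms with $v_n>1$ have an infinite sum, and we use (4) and (12) with $\ell_k=\max\{1,v_k\}$.

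Given $\sigma$, the variables $\log R_k$ are independent with laws $N(\theta\Delta_k-V_k/2,V_k)$. Put $b_k=\Delta_k^2f(V_k)/\ell_k$. By Lemma 4, the conditional mean $m_k$ and variance $s_k^2$ of the $k$th term of (12) satisfy
$$\frac{m_k}{\theta-u}\ge cb_k,\qquad s_k^2\le C\,\frac{\Delta_k^2}{\ell_k^2}(1+V_k)f(V_k).\tag{14}$$
For large $k$ we have $V_k\le\ell_k$, so that $s_k^2\le2Cb_k$. Since $f$ decreases, $B_n\to\infty$. Proposition 1 gives (5).

(ii) Let $\theta_0=1/2$ and $\theta_1=0$. Both volatilities will be constant on each interval of the grid. For $\theta_0$ take $V_n=v_n$. For $\theta_1$ do the same when $v_n\le1$. The relative entropy between the laws of $\log R_n$ is then $\Delta_n^2/(8v_n)\le C\Delta_n^2f(v_n)/v_n$.

Now let $v=v_n>1$ and $h=\Delta_n/2$. With an auxiliary Wiener process $W'$, put
$$Z_s=h+W_s'-s/2,\qquad\tau=\inf\{s:Z_s=0\},\qquad p=\mathbb P(\tau<v).$$
Then $p\ge\mathbb P(Z_v<0)\ge1/2$. For $\theta_0$, the variable $\log R_n$ has the law of $Z_v$.

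For $\theta_1$, let $V_n$ have the law of $v-\tau$ given $\tau<v$. Take these variables to be $\mathcal F_0$-measurable and independent of each other and of $W$. By the strong Markov property at $\tau$, the variable $\log R_n$ then has the law of $Z_v$ given $\tau<v$.

The crossing formula for the Brownian bridge gives $\mathbb P(\tau<v\mid Z_v=y)=e^{-2hy^+/v}$. So the second law has density $e^{-2hy^+/v}/p$ with respect to the first. Relative entropy is at most the variance of the density. Using (16) below, we bound it by
$$4\,\mathbb E\Big(\frac{2hZ_v^+}v\Big)^2\le\frac{16h^2}{v^2}\,\frac{e^{h/2-v/8}}{\sqrt{2\pi v}}\int_0^\infty y^2e^{-y/2}dy\le C\,\frac{\Delta_n^2f(v)}v.$$
The entropies are summable, and Lemma 1 applies. ∎

**Theorem 5.** *Let $\sigma$ be independent of $W$. The estimator given by (4) and (12) with $\ell_k=8\log(k+1)$ is strongly consistent whenever*
$$\sum_n\frac{\Delta_n^2f(V_n)}{\log(n+1)}=\infty\quad\text{a.s.}\tag{15}$$

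*Proof.* The estimates (14) remain valid, and (15) says that $B_n\to\infty$. If $V_k\le\ell_k$, then $s_k^2\le2Cb_k$ as before. If $V_k>\ell_k$, then, since $(1+v)f(v)$ decreases,
$$s_k^2\le C\ell_k^{-5/2}e^{-\ell_k/8}\le\frac{C}{(k+1)\log^{5/2}(k+1)}.$$
This is summable. Hence $\sum_{k\le n}s_k^2=O(B_n)$, and Proposition 1 gives (5). ∎

*Remark 2.* On an equidistant grid, this one estimator works for all nondecreasing nonrandom bounds that satisfy (13). If $v_n\ge\log(n+1)$ for large $n$, then (13) implies (15) term by term. Otherwise, for infinitely many $n$,
$$\sum_{k\le n}\frac{f(v_k)}{\log(k+1)}\ge\frac{n\,f(\log(n+1))}{\log(n+1)},$$
and the right-hand side tends to infinity.

## 4 Examples

We apply the results to (9) with $\sigma_t=\sigma_2(Y_t)$ and the volatility models of [3]. The function $\sigma_2$ is nonvanishing and locally bounded, and the statistician does not know it.

**Example 1** (recurrent volatility). Let $t_n=n$, and let $Y$ be independent of $W$. Suppose that $Y$ is a driftless Bachelier process, the exponential of such a process, a mean-reverting Ornstein–Uhlenbeck process, or a positive mean-reverting Cox–Ingersoll–Ross process. Then the estimator of Theorem 5 is strongly consistent, with no growth or moment condition on $\sigma_2$.

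To see this, let $T_0=0$, and let $T_{j+1}$ be the first visit of $Y$ to its starting point after time $T_j+2$. The increments are independent and identically distributed, and $\mathbb P(T_1>t)=O(t^{-1/2})$ in all four cases. By the law of large numbers,
$$\log T_j\le\sum_{i\le j}\log(T_i-T_{i-1})=O(j)\quad\text{a.s.}$$
For large $K$, the independent events $\Omega_j=\{\int_{T_j}^{T_j+2}\sigma_t^2dt\le K\}$ have the same positive probability. Each event that occurs gives a different index $n\le T_j+2$ with $V_n\le K$. So the series (15) dominates a positive multiple of $\sum_j\mathbf 1_{\Omega_j}/j$, which diverges a.s.

**Example 2** (correlated volatility). Let $\sigma_t^2=o(t)$ a.s., with any dependence between $Y$ and $W$. For $t_n=\sqrt n$, the sequence $v_n=1$ is a bound and $\sum\Delta_n^2=\infty$. By Corollary 1, the estimator of Theorem 3 is strongly consistent. This covers the Bachelier model with $\sigma_2^2(y)=o(|y|)$, and the mean-reverting Ornstein–Uhlenbeck and Cox–Ingersoll–Ross models with polynomially bounded $\sigma_2$.

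**Example 3** (transient volatility). Let $Y$ be a Bachelier process with nonzero drift, $\sigma_2^2(y)=c\log(2+|y|)$ and $t_n=n$. Then $V_n\sim c\log n$. If $c<2$, Theorem 3 applies under any correlation, with $v_n=c'\log(n+1)$ and $c<c'<2$. If $Y$ is independent of $W$, Theorem 5 applies for all $c<8$.

## 5 Appendix

The first statement is the law of large numbers for locally square-integrable martingales; see [11, Ch. 2, §6].

**Proposition 1.** *Let $\zeta_k$ be adapted to a filtration $(\mathcal G_k)$ and have finite conditional second moments. Suppose that $B_n\uparrow\infty$ and $\sum_{k\le n}\operatorname{Var}(\zeta_k|\mathcal G_{k-1})=O(B_n)$ a.s. Then $\sum_{k\le n}(\zeta_k-\mathbb E(\zeta_k|\mathcal G_{k-1}))=o(B_n)$ a.s.*

The next lemma is the usual two-point argument. It is applied only to equations with pathwise unique solutions.

**Lemma 1.** *Let $\theta_0\ne\theta_1$. Suppose that, for the parameter $\theta_i$ and the process $Y^i$, the sample is a Markov chain with transition kernels $Q_n^i$, and that*
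$$\sum_n\sup_x\mathrm{KL}\big(Q_n^1(x,\cdot)\,|\,Q_n^0(x,\cdot)\big)<\infty.$$
*Let $Y=Y^\epsilon$, where $\epsilon\in\{0,1\}$ is an $\mathcal F_0$-measurable fair coin independent of $(Y^0,Y^1,W)$. Then no estimator in the model with the process $Y$ is consistent in probability at both $\theta_0$ and $\theta_1$.*

*Proof.* Let $Q^i$ be the law of the whole chain. The chain rule gives $\mathrm{KL}(Q^1|Q^0)<\infty$, so $Q^1\ll Q^0$. In the model with $Y$, the law of the sample under $\theta_i$ is at least $Q^i/2$. A consistent estimator would therefore tend to $\theta_i$ in $Q^i$-probability for $i=0,1$. By absolute continuity it would also tend to $\theta_0$ in $Q^1$-probability, a contradiction. ∎

In the next two lemmas, $\nu$ is the law of $M_v$, and its exponential tilts are
$$\nu^\lambda(dx)=e^{\lambda(1-x)-\Psi(v,\lambda)}\nu(dx),\qquad\lambda\ge0.$$

**Lemma 2.** *Let $m$ be the mean of $\nu^\lambda$. There is a continuous process $Y$ on $[0,\Delta]$, adapted to $W$, such that $0<Y\le\sqrt{v/\Delta}$ and*
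$$m\exp\Big\{\int_0^\Delta Y\,dW-\frac12\int_0^\Delta Y^2dt\Big\}\ \text{ has the law }\nu^\lambda.$$

*Proof.* Let $p$ be the density of $N(-v/2,v)$. The density of $\log x$ under $\nu^\lambda$ is $q(z)=\mathrm{const}\cdot e^{-\lambda e^z}p(z)$. Let $T$ be the increasing map that transports $p$ to $q$.

Fix $z$. The function $r(s)=q(T(z)+s)/p(z+s)$ is log-concave. By the definition of $T$, its average with the weight $p(z+s)$ equals 1 on each of the half-lines $s<0$ and $s>0$. So $r\ge1$ at some point of each half-line, and hence $r(0)\ge1$. This gives $0<T'(z)=1/r(0)\le1$.

Put $Z=\sqrt{v/\Delta}\,W_\Delta-v/2$ and $N_t=\mathbb E(e^{T(Z)}|\mathcal F_t)$. Then $N_0=m$, and $N_\Delta$ has the law $\nu^\lambda$. By Itô's formula, $dN=NY\,dW$ with
$$Y_t=\sqrt{v/\Delta}\;\frac{\mathbb E(T'(Z)e^{T(Z)}|\mathcal F_t)}{\mathbb E(e^{T(Z)}|\mathcal F_t)}\in\big(0,\sqrt{v/\Delta}\,\big].\qquad∎$$

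**Lemma 3.** *Let $0<\varepsilon<1$.*

*(a) $\Lambda(v,\varepsilon)$ is the minimum of $\mathrm{KL}(\mu|\nu)$ over the laws $\mu$ with mean at most $1-\varepsilon$. It is attained at a tilt $\nu^{\lambda_*}$ with mean $1-\varepsilon$. Moreover, $\Psi(v,\lambda)\le\lambda\varepsilon$ for $0\le\lambda\le\Lambda(v,\varepsilon)/\varepsilon$.*

*(b) For all $v>0$,*
$$\frac{\varepsilon^2}{2(e^v-1)}\le\Lambda(v,\varepsilon)\le\frac{\log^2(1-\varepsilon)}{2v}.$$

*(c) With $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$, we have $\log\Lambda(v,\varepsilon)=-v/2-z_\varepsilon\sqrt v+o(\sqrt v)$ as $v\to\infty$.*

*Proof.* (a) The derivative $\partial_\lambda\Psi=1-\int x\,\nu^\lambda(dx)$ increases from 0 to 1. So it equals $\varepsilon$ at some $\lambda_*$, and
$$\Lambda=\lambda_*\varepsilon-\Psi(v,\lambda_*)=\mathrm{KL}(\nu^{\lambda_*}|\nu).$$
For any $\mu$ with mean at most $1-\varepsilon$, Jensen's inequality gives
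$$\mathrm{KL}(\mu|\nu)\ge\int\lambda_*(1-x)\,\mu(dx)-\Psi(v,\lambda_*)\ge\Lambda.$$
Finally, $\Psi\ge0$ implies $\Lambda/\varepsilon\le\lambda_*$, and $\partial_\lambda\Psi\le\varepsilon$ on $[0,\lambda_*]$.

(b) For the upper bound, apply (a) to the law of $(1-\varepsilon)M_v$. For the lower bound, note that in Lemma 2 the process $N_t^2\exp(-\int_0^tY^2ds)$ is a supermartingale. Hence
$$\partial_\lambda^2\Psi=\operatorname{Var}N_\Delta\le m^2(e^v-1)\le e^v-1.$$
Thus $\Psi\le\lambda^2(e^v-1)/2$, which gives the claim.

(c) For $K_z=e^{v/2+z\sqrt v}$ we have
$$\mathbb E(M_v;\,M_v\le K_z)=\Phi(z),\qquad\mathbb P(M_v\le K_z)=\Phi(z+\sqrt v).$$
If $z<z_\varepsilon$ and $v$ is large, then $\nu$ conditioned on $(0,K_z]$ has mean below $1-\varepsilon$. By (a),
$$\Lambda\le-\log\Phi(z+\sqrt v)\le e^{-(z+\sqrt v)^2/2}\le1/K_z.$$
If $z>z'>z_\varepsilon$, take $\lambda=1/K_z$. Since $e^{-x}-1+x\le\min\{x^2,x\}$ for $x\ge0$,
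$$\Psi(v,\lambda)\le\mathbb E(e^{-\lambda M_v}-1+\lambda M_v)\le\lambda\big(K_{z'}/K_z+1-\Phi(z')\big).$$
The last bracket tends to $1-\Phi(z')<\varepsilon$. So $\Lambda\ge c/K_z$ for large $v$. ∎

**Lemma 4.** *Let $Z$ have the law $N(h-v/2,v)$, where $v>0$ and $0<|h|\le K$. With constants depending only on $K$,*
$$\mathbb E\psi(Z)/h\ge cf(v),\qquad\mathbb E\psi^2(Z)\le C(1+v)f(v).$$

*Proof.* Let $\varphi_v$ be the density of $N(0,v)$. The density of $Z$ is
$$e^{h/2-v/8}\,e^{-x/2}\,\varphi_v(x-h).\tag{16}$$
The function $\psi(x)e^{-x/2}=x/(2\cosh(x/2))$ is odd, so
$$\frac{\mathbb E\psi(Z)}h=e^{h/2-v/8}\int_0^\infty\frac1{2\cosh(x/2)}\cdot\frac xh\big(\varphi_v(x-h)-\varphi_v(x+h)\big)\,dx.$$
The second factor of the integrand is the density of $|h\mathbf e+\sqrt v\,\mathcal N|$, where $\mathcal N$ is standard normal in $\mathbb R^3$ and $|\mathbf e|=1$. This variable is at most $K+1$ with probability at least $\mathbb P(|\mathcal N|\le v^{-1/2})\ge c(1+v)^{-3/2}$. The first inequality follows.

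For $v\le1$, the second inequality follows from $|\psi(x)|\le|x|$. For $v>1$ it follows from (16), because $\varphi_v\le v^{-1/2}$ and $\psi^2(x)e^{-x/2}$ is integrable on $\mathbb R$. ∎
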